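# The asymptotic mean-variance frontier of log-wealth and the price of learning it

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine how much expected log-wealth must be given up to reduce the variance of log-wealth at all large times. Portfolios are long-only, returns are bounded, and one asset is riskless. For stationary ergodic markets whose log-optimal wealth satisfies a moment bound and a conditional central limit theorem, we find the exact asymptotic frontier over all strategies. On the scale $\sqrt n$ it is traced by the truncated normal laws. On larger scales, the loss per period times the standard deviation of log-wealth equals half the long-run variance of the log-optimal return.

When the distribution is unknown, a threshold appears at cumulative loss $\sqrt n\log n$. For regular loss schedules of order at least $\sqrt n(\log n)^{1+\eta}$, a universally consistent strategy attains the informed investor's frontier. It does so in a class containing the nondegenerate i.i.d. and finite-state Markov markets, apart from a null set of optimal growth rates. With loss $O(\sqrt n\log n)$, any given strategy fails to reduce the limiting upper variance in almost every i.i.d. market on a finite alphabet.

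*AMS subject classification:* 91G10, 60F17, 62F12, 93E20

*Key words and phrases:* sequential investment, mean-variance frontier, log-optimal investment, universal consistency, truncated normal law

## 1 Introduction

Markowitz [22] ranks investments by mean and variance. The theory of sequential investment ranks them by the growth rate of the wealth $S_n$. In a stationary ergodic market the largest growth rate $W^*$ is achieved by the log-optimal strategy (Algoet and Cover [2]). It can also be achieved without knowing the distribution (Algoet [1]; Györfi, Lugosi and Udina [12]).

Ottucsák and Vajda [24] asked what risk control costs in this setting, both when the distribution is known and when it must be learned. They bounded the growth lost by an investor who penalizes the conditional variance of each single period. Their bounds do not show how much risk remains in the accumulated wealth, or whether any of the loss is necessary. We study these questions through the *loss* and the *risk*

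$$R_n=nW^*-\mathbb E\log S_n,\qquad D_n=\sqrt{\operatorname{Var}\log S_n}.$$

Luenberger [21] gave a preference foundation for using the mean and variance of logarithmic returns. Dinis, Unterberger and Lacoste [10] and Hakobyan and Lototsky [13] analysed this trade-off for constant strategies. There, a reduction of the variance by a constant factor costs a loss linear in $n$. Lam [18] showed how to learn the best constant mean-variance portfolio, with risk measured period by period. Li and Ng [20] solved the multiperiod problem for the wealth itself, with a fixed horizon and known moments. To our knowledge, the frontier of $(R_n,D_n)$ over all horizon-free strategies has not been determined, even for independent returns.

Let $\sigma^2$ be the long-run variance of the log-optimal return. Our results are as follows.

1. In the *regular* markets of Section 2, the efficient limits of $(-R_n,D_n)/(\sigma\sqrt n)$ are the means and standard deviations of the normal law truncated from above (Theorem 4.1).
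2. In the same markets, a regularly growing risk budget $v_n=o(\sqrt n)$ costs asymptotically $\sum_{k\le n}\sigma^2/(2v_k)$. A large constant budget $v$ costs asymptotically $\sigma^2/(2v)$ in growth rate (Theorem 4.2).
3. If the loss per period is allowed to be at least $(\log n)^{1+\eta}/\sqrt n$, a universally consistent strategy attains this frontier with the exact constant. This holds in the *learnable* markets of Section 5, for $W^*$ outside a null set (Theorem 5.1).
4. For $\eta=0$ this fails in almost every nondegenerate i.i.d. market on a finite alphabet. Even a constant-factor reduction of the variance is then impossible (Theorem 6.1).

Several tools are borrowed. The limiting control problem is of the monotone follower type [3], and the constant $\sigma^2/2$ is that of Kingman's heavy-traffic theorem [16]. Our lower bound uses stopping in reversed time. It is related to the link between singular control and optimal stopping [15] and to the theory of Root's barrier [7]. Rounding an estimate to make it nearly deterministic is a device from replicable learning [14]. Theorem 6.1 chains the Chapman–Robbins inequality [5], as in [9], and counts complementary intervals in the manner of [4].

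Section 2 gives the model and Section 3 defines the strategies. Sections 4 and 5 treat known and unknown distributions. Section 6 contains the impossibility results, and Section 7 the proofs.

## 2 The market model

There are $d\ge2$ assets. The vectors of price relatives $\{\mathbf X_n\}_{-\infty}^{\infty}$ form a stationary ergodic process with values in

$$\mathcal X=\{1\}\times[a,1/a]^{d-1},\qquad 0<a<1 .$$

The first asset is called *cash*. Any benchmark asset can play this role if wealth is measured in its units. Put $A=\log(1/a)$.

A strategy is a sequence of Borel maps $\mathbf b_n:\mathcal X^{n-1}\to\Delta_d$, where $\Delta_d$ is the probability simplex. Its log-wealth is

$$Z_n=\log S_n=\sum_{i=1}^n\log\langle \mathbf b_i(\mathbf X_1^{i-1}),\mathbf X_i\rangle .$$

Thus there is no short selling, borrowing or withdrawal, and $|Z_n-Z_{n-1}|\le A$.

The log-optimal strategy maximizes $\mathbb E\{\log\langle\mathbf b,\mathbf X_n\rangle\mid \mathbf X_1^{n-1}\}$ in each period. Let $Z_n^*$ be its log-wealth. For $t\le n$ put

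$$\xi_{t,n}=Z_n^*-Z_t^*-(n-t)W^*,\qquad G_{t,n}=(Z_n-Z_t)-(Z_n^*-Z_t^*).$$

We use the following facts from [2].

- $W^*$ is the supremum of $\mathbb E\log\langle f(\mathbf X_1^k),\mathbf X_{k+1}\rangle$ over all $k$ and all Borel $f:\mathcal X^k\to\Delta_d$.
- $Z_n^*/n\to W^*$ a.s. Every strategy has $\limsup Z_n/n\le W^*$ a.s. and $R_n\ge0$.
- By the Kuhn–Tucker conditions, every strategy satisfies

$$\mathbb E\,e^{G_{t,n}}\le1,\qquad\text{and hence}\qquad \mathbb E(G_{t,n})_+\le1. \tag{2.1}$$

**Definition 2.1** A market is *regular* if there are $\sigma>0$, $p>4$ and $C<\infty$ such that

$$\|\xi_{t,t+m}\|_p\le C\sqrt m\quad\text{for all }t,m\ge0, \tag{R1}$$

and, for every real $u$,

$$\lim_{m\to\infty}\ \sup_t\ \mathbb E\left|\mathbb E\{e^{iu\xi_{t,t+m}/\sqrt m}\mid\mathbf X_1^t\}-e^{-\sigma^2u^2/2}\right|=0. \tag{R2}$$

A regular market has $W^*>0$. Otherwise cash would be log-optimal in every period, and strict concavity would give $Z_n^*=0$.

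**Remark 2.2** Suppose that $Z_n^*-nW^*$ is the sum of an $L^p$-bounded sequence and a martingale for $\sigma(\mathbf X_{-\infty}^n)$ with nonzero stationary ergodic increments in $L^p$. Then (R1) follows from Burkholder's inequality, and (R2) from the conditional central limit theorem [8].

Such a decomposition exists for every $p$ in the following cases, provided that the long-run variance $\sigma^2$ is positive:

- i.i.d. markets;
- ergodic finite-state Markov markets of any order, by Poisson's equation;
- geometrically $\beta$-mixing Markov markets of any order, by Gordin's construction [11].

The definition itself requires no Markov property.

## 3 Barrier strategies

### 3.1 Definition

Let $\hat\beta_t$ be a function of $\mathbf X_1^t$, with $\hat\beta_0=0$. A *barrier strategy* holds cash in period $t+1$ if $Z_t\ge\hat\beta_t$, and invests otherwise. A maximal run of invested periods is an *excursion*. The strategy is *informed* if it uses the log-optimal portfolio during excursions.

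A *schedule* is a positive sequence $(\varepsilon_n)$ such that $\varepsilon_n$ decreases to $0$ and $\sqrt n\,\varepsilon_n$ increases to $\infty$, not necessarily strictly. Examples are $n^{-\alpha}$ with $0<\alpha<1/2$, and $1/\log(n+8)$. We write

$$E_n=\varepsilon_1+\dots+\varepsilon_n .$$

### 3.2 An intuitive argument

This subsection is only motivation. By (2.1), no strategy gains much on the log-optimal one over any time interval. On large scales, $Z_t-tW^*$ therefore looks like a Brownian motion that the investor can only push down. The expected total push is the loss.

A push reduces the variance most when it is applied to the highest paths. This suggests reflection at a deterministic barrier. Holding cash provides the push, since $Z_t-tW^*$ then falls at speed $W^*$. If the barrier for $Z_t$ has slope $W^*-\varepsilon$, the distance below it behaves like a queue in heavy traffic. That distance is nearly exponential with mean $\sigma^2/(2\varepsilon)$.

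## 4 The frontier for a known distribution

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $N_c$ be a standard normal variable conditioned to be at most $c$. Put

$$\Lambda(c)=-\mathbb EN_c=\frac{\varphi(c)}{\Phi(c)},\qquad V(c)=\operatorname{Var}N_c=1-c\Lambda(c)-\Lambda(c)^2 .$$

As $c$ runs through $\mathbb R$, $\Lambda$ decreases strictly from $\infty$ to $0$ and $V$ increases strictly from $0$ to $1$; see [25].

**Theorem 4.1** *Let the market be regular and let $c\in\mathbb R$.*

*(a) For every strategy,*

$$\liminf_{n\to\infty}\frac{R_n}{\sigma\sqrt n}\le\Lambda(c)\quad\text{implies}\quad\limsup_{n\to\infty}\frac{D_n^2}{\sigma^2n}\ge V(c).$$

*(b) The informed strategy with barrier $tW^*+c\sigma\sqrt t$ satisfies $Z_n/n\to W^*$ a.s. and*

$$\frac{Z_n-nW^*}{\sigma\sqrt n}\Rightarrow N_c,\qquad R_n\sim\Lambda(c)\,\sigma\sqrt n,\qquad D_n^2\sim V(c)\,\sigma^2n .$$

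For example, $c=0$ removes the fraction $2/\pi$ of the variance at the loss $\sigma\sqrt{2n/\pi}$. The next theorem covers risks of smaller order. Below, $\mathcal E$ is an exponential variable with mean one.

**Theorem 4.2** *Let the market be regular and let $(\varepsilon_n)$ be a schedule.*

*(a) For every strategy,*

$$\limsup_{n\to\infty}\varepsilon_nD_n\le\frac{\sigma^2}2\quad\text{implies}\quad\liminf_{n\to\infty}\frac{R_n}{E_n}\ge1 .$$

*(b) The informed strategy with barrier $tW^*-E_t$ satisfies $Z_n/n\to W^*$ a.s. and*

$$R_n\sim E_n,\qquad D_n\sim\frac{\sigma^2}{2\varepsilon_n},\qquad\frac{Z_n-\mathbb EZ_n}{D_n}\Rightarrow1-\mathcal E . \tag{4.1}$$

*(c) Let $L(v)$ be the infimum of $\liminf R_n/n$ over all strategies with $\limsup D_n\le v$. Then*

$$\lim_{v\to\infty}vL(v)=\frac{\sigma^2}{2}.$$

**Remark 4.3** In an i.i.d. market the Markowitz-type strategy of [24] is a constant portfolio. Unless that portfolio is log-optimal or riskless, it has $R_n\asymp n$ and $D_n\asymp\sqrt n$. When $\sigma>0$, the strategies in (4.1) improve the order of both quantities at once.

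**Remark 4.4** Efficient strategies reduce the variance by forgoing gains above the barrier. They do not raise the lower quantiles of wealth. By (2.1), no strategy can do so on these scales.

## 5 A universal strategy on the frontier

An estimate of $W^*$ typically has a random error of order $n^{-1/2}$. Putting it directly into the barrier would bring back a risk of order $\sqrt n$. We therefore round the estimate.

We first need a base strategy. It is a mixture of experts, in the manner of [6, 12]. For integers $k\ge0$ and $M\ge1$, let $\mathcal F_{k,M}$ consist of the maps $\mathcal X^k\to\Delta_d$ whose partial derivatives of order at most $kd+1$ are continuous and bounded by $M$. Put $\gamma=(d-1)/d$. By [17], for each $l\ge1$ this class contains a $2^{-l}$-net in the supremum norm whose log-cardinality is at most $C_{k,M}2^{l\gamma}$.

Each net element $f$ defines an expert. The expert holds cash for $k$ periods and then applies $f$ to the last $k$ market vectors. Divide the capital $2^{-k-1-M-l}$ equally among the experts of the net $(k,M,l)$. Let $U_m(\mathbf x_1^m)$ be their total wealth after $m$ periods. This is the wealth of a strategy $U$.

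**Definition 5.0** A regular market is *learnable* if (R1) holds for every finite $p$ and there is a nonnegative function $h(m)=o(\sqrt m)$ such that, for all $t$ and $m$,

$$\log U_m(\mathbf X_{t+1}^{t+m})\ge Z_{t+m}^*-Z_t^*-h(m)\quad\text{a.s.} \tag{5.1}$$

Suppose that after time $k$ the log-optimal portfolio is given by a map in $\mathcal F_{k,M}$. The nearest net element then gives (5.1) with

$$h(m)=C\min_l\,(m2^{-l}+2^{l\gamma})=O(m^{\gamma/(1+\gamma)})=o(\sqrt m).$$

A simplex-valued map on a finite set has a smooth simplex-valued extension. Hence, when $\sigma>0$, all i.i.d. markets on $\mathcal X$ and all ergodic finite-state Markov markets of any order are learnable. So are the geometrically $\beta$-mixing Markov markets with a smooth log-optimal rule.

Now fix $\eta>0$ and a schedule with

$$\varepsilon_n\ge\frac{(\log n)^{1+\eta}}{\sqrt n}\quad\text{for all large }n. \tag{5.2}$$

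For $j\ge0$ and $t\ge1$ put

$$\widehat W_j=2^{-j}\log U_{2^j}(\mathbf X_1^{2^j}),\qquad\delta_j=\frac{\varepsilon_{2^j}}{(j+1)^{\eta/4}},\qquad[w]_j=\delta_j\Big\lfloor\frac w{\delta_j}\Big\rfloor,\qquad j(t)=\lfloor\log_2t\rfloor .$$

The *rounded barrier strategy* uses the barrier

$$\hat\beta_t=\sum_{k=1}^t\Big([\widehat W_{j(t)}]_{j(k)}-\varepsilon_k\Big) \tag{5.3}$$

and runs a fresh copy of $U$ during each excursion. All terms of (5.3) use the latest estimate, so early errors do not stay in the barrier.

**Theorem 5.1** *Fix a schedule satisfying (5.2).*

*(a) The rounded barrier strategy satisfies $Z_n/n\to W^*$ a.s. in every stationary ergodic market on $\mathcal X$.*

*(b) There is a Lebesgue null set $\mathcal N\subset\mathbb R$, depending only on the schedule and $\eta$, such that this strategy satisfies (4.1) in every learnable market with $W^*\notin\mathcal N$.*

By Theorem 4.2(a), an investor who knows the distribution cannot obtain the same risk at an asymptotically smaller loss. With $\varepsilon_n=1/\log(n+8)$, for instance, the strategy has the optimal growth rate and $D_n\sim(\sigma^2/2)\log n$ in the markets of part (b).

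## 6 The limits of learning

Fix a finite subset of $\mathcal X$, and let $\mathcal P$ be the open simplex of strictly positive distributions on it. Each $P\in\mathcal P$ defines an i.i.d. market. Let $\sigma^2(P)$ be the variance of its one-period log-optimal log-return.

**Theorem 6.1** *Fix any strategy, and consider the inequality*

$$\limsup_{n\to\infty}\frac{D_n(P)^2}n\ge\sigma^2(P). \tag{6.1}$$

*(a) For Lebesgue almost every $P\in\mathcal P$, the bound $R_n(P)=O(\sqrt n\log n)$ implies (6.1).*

*(b) If $R_n(P)=o(n)$ for every $P\in\mathcal P$, then (6.1) holds outside a set of first category.*

**Remark 6.2** The proof shows that $P\mapsto W^*(P)$ is continuously differentiable, with nonzero gradient wherever $\sigma(P)>0$. Hence Theorem 5.1(b) applies to almost every such $P$. For each $\eta>0$, a single strategy thus has

$$R_n\sim2\sqrt n(\log n)^{1+\eta},\qquad D_n\sim\frac{\sigma^2\sqrt n}{2(\log n)^{1+\eta}}$$

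for almost every $P$ with $\sigma(P)>0$. Part (a) shows that the exponent $1$ of the logarithm is the threshold. In particular, the frontier of Theorem 4.1 cannot be learned. Part (b) shows that an exceptional set in Theorem 5.1 is unavoidable.

Theorem 5.1 does not conflict with Le Cam's theorem on superefficiency [19]. As an estimator of $W^*$, the quantity $Z_n/n$ has a bias of larger order than $n^{-1/2}$.

Finally, stationarity and ergodicity alone permit no rate for the risk.

**Proposition 6.3** *Let $0<v_n=o(n)$. Suppose that a strategy has $\limsup\mathbb EZ_n/n>0$ in some stationary ergodic market on $\mathcal X$. Then it has $\limsup D_n/v_n=\infty$ in some stationary ergodic market on $\mathcal X$.*

## 7 Proofs

Constants $C$ may change from line to line. They may depend on the market and on the fixed schedule, but not on time. We use one known maximal inequality and four further lemmas.

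**Lemma 7.1** (Móricz [23]) *Let $p>2$. If $\|\sum_{i=k+1}^lY_i\|_p\le K\sqrt{l-k}$ for all $0\le k<l\le m$, then*

$$\Big\|\max_{l\le m}\Big|\sum_{i\le l}Y_i\Big|\Big\|_p\le C_pK\sqrt m .$$

In a regular market it follows that, for $m\le n$,

$$\Big\|\max_{k\le m}|\xi_{n-k,n}|\Big\|_p\le C\sqrt m. \tag{7.1}$$

In Lemmas 7.2–7.5 the market is regular. Limits are taken along a sequence of pairs $(n,v)$ with $v\to\infty$, and the strategy may vary along the sequence. We look backwards from time $n$ and put

$$t(s)=n-\lfloor sv^2/\sigma^2\rfloor,\qquad\widehat B(s)=-\frac{\xi_{t(s),n}}v .$$

Let $B$ be a standard Brownian motion.

**Lemma 7.2** *Suppose that $t(T)\ge0$ eventually, where $0<T<\infty$.*

*(a) $\widehat B\Rightarrow B$ on $[0,T]$, and $\sup_{s\le T}|\widehat B(s)|$ is bounded in $L^p$.*

*(b) Let $0<s_1<\dots<s_j\le T$. Let $Y'$ be a function of $\mathbf X_1^{t(s_j)}$ with mean zero and bounded second moment. If $H\subset\mathbb R^j$ is a Borel set whose boundary has measure zero, then*

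$$\mathbb E\Big[Y'\,\mathbf 1\{(\widehat B(s_1),\dots,\widehat B(s_j))\in H\}\Big]\to0 .$$

**Proof.** Put $s_0=0$. The increments $I_l=\widehat B(s_l)-\widehat B(s_{l-1})$ belong to consecutive time blocks after $t(s_j)$, whose lengths tend to infinity. By (R1), the limit (R2) remains valid when $u$ is replaced by a convergent sequence. Condition successively, beginning with the latest block. This gives

$$\mathbb E\,e^{iwY'+i\sum_lu_lI_l}-\mathbb E\,e^{iwY'}\,e^{-\sum_lu_l^2(s_l-s_{l-1})/2}\to0. \tag{7.2}$$

Taking $w=0$ gives the finite-dimensional limits. The linear interpolations of $\widehat B$ are tight by (R1) and Kolmogorov's criterion, and the jumps of $\widehat B$ are at most $2A/v$. Together with (7.1), this proves (a).

Along any subsequence on which $Y'$ converges in law, (7.2) shows that its limit is independent of the limit of $(I_l)$. Since $Y'$ is uniformly integrable and has mean zero, (b) follows. ∎

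The next lemma gives all our lower bounds for known distributions.

**Lemma 7.3** *Let $0<T<\infty$ and let $r$ be continuous on $[0,T]$. Suppose that $t(T)\ge0$ eventually and that, for each $s\in[0,T]$,*

$$D_{t(s)}=O(v),\qquad\limsup\frac{R_n-R_{t(s)}}v\le r(s).$$

*Let $g\in C^1[0,T]$ satisfy $g(0)>0$, and put $\tau=\inf\{s\le T:B_s\ge g(s)\}$. Then $Y=(Z_n-\mathbb EZ_n)/v$ satisfies, for every real $z$,*

$$\liminf\mathbb E(z-Y)_+\ge\mathbb E\big[(z+B_\tau-r(\tau))\mathbf 1\{\tau\le T\}\big].$$

**Proof.** For $t=t(s)$, the definitions give the identity

$$z-Y=z+\widehat B(s)-\frac{R_n-R_t}v-\frac{Z_t-\mathbb EZ_t}v-\frac{G_{t,n}}v. \tag{7.3}$$

Fix $J$ and put $s_j=jT/J$ for $1\le j\le J$. Let $H_j$ be the event that $j$ is the first index with $\widehat B(s_j)\ge g(s_j)$. These events are disjoint, so

$$\mathbb E(z-Y)_+\ge\sum_{j=1}^J\mathbb E[(z-Y)\mathbf 1_{H_j}].$$

In the $j$-th term use (7.3) with $s=s_j$. The event $H_j$ is determined by $\widehat B(s_1),\dots,\widehat B(s_j)$. The contribution of $Z_t-\mathbb EZ_t$ therefore tends to zero by Lemma 7.2(b). By (2.1), the contribution of $-G_{t,n}/v$ is at least $-1/v$. Lemma 7.2(a) now yields

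$$\liminf\mathbb E(z-Y)_+\ge\mathbb E\big[(z+B_{\tau_J}-r(\tau_J))\mathbf 1\{\tau_J\le T\}\big],$$

where $\tau_J$ is the first grid point at which $B\ge g$.

Almost surely $\tau\ne T$. On $\{\tau<T\}$, Brownian motion exceeds the $C^1$ curve $g$ at times arbitrarily soon after $\tau$, so $\tau_J\to\tau$. If $\tau=\infty$, then $\tau_J=\infty$. Let $J\to\infty$ and use dominated convergence. ∎

We pass to variances as follows. For every centred square integrable $Y$,

$$\mathbb EY^2=2\int_{\mathbb R}\big(\mathbb E(z-Y)_+-z_+\big)\,dz,$$

and the integrand is nonnegative. Let $Y^\circ$ be centred, with $Y^\circ\le z_0$. Its integrand vanishes for $z\ge z_0$. Fatou's lemma therefore gives

$$\liminf\mathbb E(z-Y)_+\ge\mathbb E(z-Y^\circ)_+\ \text{ for all }z<z_0\quad\Longrightarrow\quad\liminf\mathbb EY^2\ge\operatorname{Var}Y^\circ. \tag{7.4}$$

**Lemma 7.4** *Consider a barrier strategy with the following property, for some $h\ge0$. Whenever an excursion begins in period $t+1$ and contains period $n$, we have $G_{t,n}\ge-h(n-t)$.*

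*Let $\beta_t=tW^*-a_t$ be deterministic, with $a_0=0$. Suppose that $|\beta_t-\beta_{t-1}|\le C_0$ for all $t$, and $\beta_t\le\beta_u+C_0$ for $t\le u$. Put*

$$Q_n=\beta_n-Z_n,\qquad K_n=\max_{t\le n}|\hat\beta_t-\beta_t|+C_0+A .$$

*Then*

$$Q_n\ge-\xi_{t,n}-(a_n-a_t)-G_{t,n}-K_n\quad\text{for every }t\le n, \tag{7.5}$$

$$Q_n\le\max_{0\le t\le n}\{-\xi_{t,n}-(a_n-a_t)+h(n-t)\}+K_n. \tag{7.6}$$

**Proof.** For $t\le n$ we have

$$Q_n=Q_t-\xi_{t,n}-(a_n-a_t)-G_{t,n}.$$

Log-wealth can rise only from below the barrier, and by at most $A$ in one period. Hence $Z_t\le\max_{u\le t}\hat\beta_u+A$, so $Q_t\ge-K_n$. This gives (7.5).

For (7.6), let $t$ be the last period up to $n$ spent in cash. Such a period exists, because period $1$ is spent in cash. Then $Z_t=Z_{t-1}\ge\hat\beta_{t-1}$, so $Q_t\le K_n$. Also $G_{t,n}\ge-h(n-t)$. ∎

**Lemma 7.5** *In Lemma 7.4, suppose that $h(m)=o(\sqrt m)$ and that, for some schedule,*

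$$\varepsilon_t\le a_t-a_{t-1}=(1+o(1))\varepsilon_t,\qquad\varepsilon_n\|K_n\|_2\to0 .$$

*Put $v=\sigma^2/(2\varepsilon_n)$. Then $Q_n/v\Rightarrow\mathcal E$, the first two moments converge, and (4.1) holds.*

*The same convergence of $Q_n/v$ and its first two moments holds for the informed strategies with barriers $t(W^*-\varepsilon)$, when $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $v=\sigma^2/(2\varepsilon)$.*

**Proof.** In the first case write $\varepsilon=\varepsilon_n$. In both cases $v^2=o(n)$. By (7.5) with $t=n$ and by (7.6),

$$-K_n\le Q_n\le\Gamma+K_n,\qquad\Gamma=\max_{0\le m\le n}\{-\xi_{n-m,n}-m\varepsilon+h(m)\}\ge0 .$$

Let $x\ge1$ and $m_0=xv^2$. Split the range $m>m_0$ into dyadic blocks. By (7.1) and Markov's inequality, the probability that some term with $m>m_0$ is positive is at most

$$C\sum_{j\ge0}\frac{(2^jm_0)^{p/2}}{(2^jm_0\varepsilon)^p}\le Cx^{-p/2}. \tag{7.7}$$

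The probability that some term with $m\le m_0$ exceeds $xv$ is also at most $Cx^{-p/2}$. Thus $\mathbb P(\Gamma>xv)\le Cx^{-p/2}$. Since $p>4$, the variables $(Q_n/v)^2$ are uniformly integrable.

Lemma 7.2(a), the bound (7.7) and $h(m)=o(\sqrt m)$ give

$$\Gamma/v\Rightarrow\sup_{s\ge0}\,(B_s-s/2).$$

This supremum has the law of $\mathcal E$.

For the opposite bound, note that $(a_n-a_{t(s)})/v\to s/2$. In the first case this uses $1\le\varepsilon_t/\varepsilon_n\le\sqrt{n/t}$. By (7.5) and (2.1), for every finite set of points $s_j\ge0$,

$$Q_n/v\ge\max_j\,(\widehat B(s_j)-s_j/2)-o_{\mathbb P}(1).$$

Let the finite sets increase to a dense subset of $[0,\infty)$. The two bounds give $Q_n/v\Rightarrow\mathcal E$, and the moments converge by uniform integrability.

Finally, $D_n^2=\operatorname{Var}Q_n$ and $R_n=a_n+\mathbb EQ_n$. In the first case $a_n\sim E_n\ge n\varepsilon_n$ and $v=o(n\varepsilon_n)$. This proves (4.1). ∎

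**Proof of Theorem 4.1.** Write $\Lambda=\Lambda(c)$. For $k<c$ let

$$\tau=\inf\{s\le1:k+B_s\ge c\sqrt{1-s}\}.$$

Then $\mathbb P(\tau=1)=0$. On $\{\tau\ge1\}$ we have $k+B_1\le0$. On $\{\tau<1\}$, given the path up to $\tau$, the variable $k+B_1$ has the law of $\sqrt{1-\tau}\,(c+N)$ with $N$ standard normal. Computing $\mathbb P(k+B_1>0)$ and $\mathbb E(k+B_1)_+$ in this way gives

$$\mathbb P(\tau<1)=\frac{\Phi(k)}{\Phi(c)}, \tag{7.8}$$

$$\mathbb E\big[(c+\Lambda)\sqrt{1-\tau}\,\mathbf 1\{\tau<1\}\big]=\frac{\mathbb E(k+N)_+}{\Phi(c)}=\mathbb E(k-N_c)_+ . \tag{7.9}$$

Here we used $\mathbb E(c+N)_+=\Phi(c)(c+\Lambda)$, which also shows that $c+\Lambda>0$.

(a) We may assume that $D_n=O(\sqrt n)$. Let $n$ run through a subsequence attaining $\Lambda_0=\liminf R_n/(\sigma\sqrt n)\le\Lambda$, and take $v=\sigma\sqrt n$. For $s<1$,

$$\limsup\frac{R_n-R_{t(s)}}v\le\Lambda_0\big(1-\sqrt{1-s}\big)\le r(s):=\Lambda\big(1-\sqrt{1-s}\big).$$

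Given $z<c+\Lambda$, put $k=z-\Lambda$ and $g(s)=c\sqrt{1-s}-k$. On $\{\tau<1\}$,

$$z+B_\tau-r(\tau)=(c+\Lambda)\sqrt{1-\tau}.$$

Apply Lemma 7.3 and let $T\uparrow1$. By (7.9),

$$\liminf\mathbb E(z-Y)_+\ge\mathbb E\big(z-(N_c+\Lambda)\big)_+ .$$

Now (7.4), with $Y^\circ=N_c+\Lambda$, proves (a).

(b) Use Lemma 7.4 with $a_t=-c\sigma\sqrt t$ and $h=0$. Its conditions hold because $W^*>0$, and $K_n$ is constant. Take $v=\sigma\sqrt n$. Apply (7.6) for the upper bound, and (7.5) with (2.1) on finite grids for the lower bound. Lemma 7.2(a) gives

$$\frac{Z_n-nW^*}{v}=c-\frac{Q_n}v\Rightarrow\min_{0\le s\le1}\big\{c\sqrt{1-s}-B_s\big\}.$$

By (7.8), the limit has the law of $N_c$. By (7.1), (7.6) and $Q_n\ge-K_n$, the left side is bounded in $L^p$. Its first two moments therefore converge.

Since $\max_{t\le n}|\xi_{t,n}|=o(n)$ a.s., the same two bounds on $Q_n$ give $Q_n=o(n)$ a.s. Hence $Z_n/n\to W^*$ a.s. ∎

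**Proof of Theorem 4.2.** We first record a consequence of Lemma 7.3. Suppose that its conditions hold for every $T$ with $r(s)=\theta s/2$, where $\theta>0$. For $z<1/\theta$ take $g(s)=1/\theta-z+\theta s/2$. At the hitting time, $z+B_\tau-r(\tau)=1/\theta$. The line $g$ is ever hit with probability $e^{\theta z-1}$. Letting $T\to\infty$ gives

$$\liminf\mathbb E(z-Y)_+\ge\frac{e^{\theta z-1}}\theta=\mathbb E\Big(z-\frac{1-\mathcal E}\theta\Big)_+ .$$

By (7.4),

$$\liminf D_n/v\ge1/\theta. \tag{7.10}$$

(a) Suppose that the risk bound holds and that $\liminf R_n/E_n<\theta<1$. Then $R_n-\theta E_n$ is unbounded below, so it reaches a new minimum infinitely often. At such times $n$,

$$R_n-R_t\le\theta(E_n-E_t)\quad\text{for all }t\le n .$$

Take $v=\sigma^2/(2\varepsilon_n)$ along these times. Then $t(s)/n\to1$ and $(E_n-E_{t(s)})/v\to s/2$. Also $D_{t(s)}\le(1+o(1))v$. Hence (7.10) applies, and it contradicts $\limsup D_n/v\le1$.

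(b) Apply Lemma 7.5 with $a_t=E_t$ and $h=0$. Almost sure convergence follows as in Theorem 4.1(b).

(c) Suppose that $L(v)<\theta\sigma^2/(2v)$ for some $\theta<1$ and a sequence $v\to\infty$. For each such $v$ choose a strategy with $\limsup D_n\le v$ and $\liminf R_n/n<\theta\sigma^2/(2v)$. Then choose a time $n\ge v^3$ at which $R_n-n\theta\sigma^2/(2v)$ reaches a new minimum. Take it so large that $D_t\le v+1$ for all $t\ge n/2$. Again (7.10) gives a contradiction. Thus $\liminf vL(v)\ge\sigma^2/2$.

Conversely, consider the informed strategy with barrier $t(W^*-\varepsilon)$. The last assertion of Lemma 7.5 holds for every choice of sufficiently large times $n$. Therefore

$$\lim_{\varepsilon\to0}\ \varepsilon\limsup_{n\to\infty}D_n=\frac{\sigma^2}2,$$

and $\mathbb EQ_n$ is bounded in $n$ for each small $\varepsilon$. The latter gives $R_n/n\to\varepsilon$. For any $\theta>1$, the choice $\varepsilon=\theta\sigma^2/(2v)$ now shows that $L(v)\le\theta\sigma^2/(2v)$ for all large $v$. ∎

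**Proof of Theorem 5.1.** (a) Every Borel map $\mathcal X^k\to\Delta_d$ is a limit in probability of smooth simplex-valued maps. Hence for each $\rho>0$ some expert $f$ has

$$\mathbb E\log\langle f(\mathbf X_1^k),\mathbf X_{k+1}\rangle\ge W^*-\rho .$$

On any time interval, the log-wealth of a fresh copy of $U$ is at least the sum of the log-returns of $f$, minus a constant. The ergodic theorem, followed by $\rho\to0$, gives

$$\liminf_{n\to\infty}\frac1n\min_{t\le n}\Big\{\log U_{n-t}(\mathbf X_{t+1}^n)-(n-t)W^*\Big\}\ge0\quad\text{a.s.} \tag{7.11}$$

No strategy has a growth rate above $W^*$, so $\widehat W_j\to W^*$ a.s. It follows that $\hat\beta_t/t\to W^*$ a.s. If $t$ is the last cash period up to $n$, then

$$Z_n\ge\hat\beta_{t-1}+\log U_{n-t}(\mathbf X_{t+1}^n).$$

Together with (7.11), this proves (a).

(b) Consider the points of a fixed bounded interval that lie within $\delta_j(j+1)^{-1-\eta/4}$ of $\delta_j\mathbb Z$. Their measure is $O((j+1)^{-1-\eta/4})$, which is summable. By the Borel–Cantelli lemma there is a null set $\mathcal N$, containing all the grids, with the following property. If $W^*\notin\mathcal N$, then for some $c_1>0$ and all $j\ge0$,

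$$\operatorname{dist}(W^*,\delta_j\mathbb Z)\ge\gamma_j:=c_1\,\varepsilon_{2^j}(j+1)^{-1-\eta/2}. \tag{7.12}$$

Fix a learnable market with $W^*\notin\mathcal N$, and put

$$\beta_t=\sum_{k=1}^t\big([W^*]_{j(k)}-\varepsilon_k\big)=tW^*-a_t .$$

Then $\varepsilon_t\le a_t-a_{t-1}\le\varepsilon_t+\delta_{j(t)}$. Also $\delta_{j(t)}=o(\varepsilon_t)$, because $\varepsilon_{2^{j(t)}}\le\sqrt2\,\varepsilon_t$. The conditions of Lemma 7.4 hold by (5.1) and $W^*>0$. In view of Lemma 7.5, it remains to prove that

$$\varepsilon_n\Big\|\max_{t\le n}|\hat\beta_t-\beta_t|\Big\|_2\to0. \tag{7.13}$$

Put

$$\psi_j=2^{j/2}\varepsilon_{2^j},\qquad\zeta_j=2^{j/2}|\widehat W_j-W^*| .$$

The difference $\log U_m-Z_m^*$ is at least $-h(m)$, and its exponential has mean at most one. Since (R1) holds for all $p$, every moment of $\zeta_j$ is bounded in $j$.

By (5.2), $\psi_j\ge c_2(j+1)^{1+\eta}$ for some $c_2>0$. Consequently $\sum_j\psi_j^{-1}<\infty$, and for some $c_3>0$,

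$$2^{j/2}\gamma_j\ge c_3\psi_j^{\eta'},\qquad\eta'=\frac{\eta}{2+2\eta}.$$

The sequence $\gamma_j$ decreases. So if $|\widehat W_j-W^*|<\gamma_j$, then (7.12) gives $[\widehat W_j]_i=[W^*]_i$ for all $i\le j$. In every case

$$\big|[\widehat W_j]_i-[W^*]_i\big|\le|\widehat W_j-W^*|+\delta_i .$$

Moreover $\sum_{k\le t}\delta_{j(k)}\le\sqrt2\,E_t\le Ct\varepsilon_t$, because $\varepsilon_k\le\varepsilon_t\sqrt{t/k}$. Hence

$$\max_{2^j\le t<2^{j+1}}|\hat\beta_t-\beta_t|\le C\,2^{j/2}(\zeta_j+\psi_j)\,\mathbf 1\{\zeta_j\ge c_3\psi_j^{\eta'}\}.$$

Using a sufficiently high moment of $\zeta_j$, we bound the $L^2$ norm of the right side by

$$C\,2^{j/2}\psi_j^{-2}=\frac{C}{\psi_j\,\varepsilon_{2^j}} .$$

The left side of (7.13) is therefore at most

$$C\sum_{j\le j(n)}\frac1{\psi_j}\cdot\frac{\varepsilon_n}{\varepsilon_{2^j}} .$$

Each ratio $\varepsilon_n/\varepsilon_{2^j}$ in this sum is at most one and tends to zero for fixed $j$. Dominated convergence proves (7.13). ∎

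**Proof of Theorem 6.1.** Let $\ell_P(x)$ be the log-return of the log-optimal portfolio of $P$ at the point $x$. It is unique by strict concavity, and continuous in $P$ by compactness. By the envelope theorem, $W^*$ is continuously differentiable on $\mathcal P$, with

$$\partial_eW^*(P)=\sum_xe_x\ell_P(x)\qquad\text{whenever }\sum_xe_x=0 .$$

Put $I_P(e)=\sum_xe_x^2/P(x)$. If $\sigma(P)>0$, the direction

$$e_x=\frac{P(x)\,(\ell_P(x)-W^*(P))}{\sigma(P)}$$

has $I_P(e)=1$ and $\partial_eW^*(P)=\sigma(P)$.

Suppose that (6.1) fails at some point. By continuity, we can choose a rational direction $e$, rational numbers $0<\kappa<\kappa'$, a closed rational ball $H\subset\mathcal P$ and an integer $n_0\ge2$ with two properties. First, $I_P(e)\le1$ and $\partial_eW^*(P)\ge\kappa'$ on $H$. Second, the point lies in

$$F=\{P\in H:D_n(P)\le\kappa\sqrt n\ \text{ for all }n\ge n_0\}.$$

The moments of $Z_n$ are polynomials in $P$, so $F$ is compact. There are only countably many such sets, and it suffices to treat one of them.

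Let $P$ and $P+ue$ belong to $F$, with $u\ge0$. The $\chi^2$-divergence of $(P+ue)^n$ from $P^n$ is at most $(1+u^2)^n-1$. The Cauchy–Schwarz inequality gives the Chapman–Robbins bound

$$|\mathbb E_{P+ue}Z_n-\mathbb E_PZ_n|\le\kappa\sqrt n\,\sqrt{e^{nu^2}-1}\qquad(n\ge n_0).$$

On the other hand, $W^*(P+ue)-W^*(P)\ge\kappa'u$. Since $\kappa<\kappa'$, there are constants $c_0,u_0>0$ such that

$$R_n(P+ue)-R_n(P)\ge c_0nu\qquad\text{if }u\le u_0/\sqrt n\text{ and }n\ge n_0. \tag{7.14}$$

(b) Suppose that $F$ contains a ball. Summing (7.14) along a segment in that ball gives $\liminf R_n/n>0$ at its endpoint. This is excluded by assumption. Hence $F$ is nowhere dense.

(a) For an integer $K$, let $F_K$ be the compact subset of $F$ on which $R_n\le K\sqrt n\log n$ for all $n\ge n_0$. We show that $F_K$ is null. Otherwise Fubini's theorem gives a point $P_0$ for which the compact set

$$\Theta=\{u:P_0+ue\in F_K\}$$

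has positive measure $|\Theta|$. Let $N(y)$ be the number of bounded complementary intervals of $\Theta$ that are longer than $y$.

Take $n=4^j\ge n_0$ and $y_j=u_02^{-j-1}$. The complementary intervals longer than $y_j$ divide $\Theta$ into $N(y_j)+1$ clusters. The extreme points of a cluster can be joined by a finite increasing chain in $\Theta$ with steps at most $2y_j=u_0/\sqrt n$. Sum (7.14) along this chain, and use $0\le R_n\le K\sqrt n\log n$. It follows that every cluster has diameter at most $Cj2^{-j}$. Therefore

$$N(y_j)+1\ge\frac{|\Theta|\,2^j}{Cj}\quad\text{for all large }j .$$

Since $\sum_j1/j=\infty$, the total length of the bounded complementary intervals is

$$\int_0^\infty N(y)\,dy\ge\sum_jN(y_j)\,(y_j-y_{j+1})=\infty .$$

This is impossible, because $\Theta$ is bounded. ∎

**Proof of Proposition 6.3.** Choose $c_0>0$ and integers $n_j\uparrow\infty$, $j\ge1$, such that $\mathbb EZ_{n_j}\ge c_0n_j$ in the given market and $v_{n_j}\le2^{-j}n_j$.

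Build a new market from independent cycles. A cycle has type $j$ with probability proportional to $2^{-j}/n_j$. It then consists of $2n_j$ consecutive vectors from a fresh copy of the given market, followed by $2n_j$ vectors $(1,\dots,1)$. The mean cycle length is finite. The stationary version of this process is a factor of a tower over an i.i.d. sequence, so it is ergodic.

Time $1$ lies in a cycle of type $j$ with probability $2^{-j}$, at a uniform position. With probability at least $2^{-j-2}$, the periods $1,\dots,n_j$ all lie in the first half of such a cycle. The conditional mean of $Z_{n_j}$ is then at least $c_0n_j$. With the same probability they all lie in the second half, and then $Z_{n_j}=0$.

One of these two conditional means differs from $\mathbb EZ_{n_j}$ by at least $c_0n_j/2$. Hence

$$D_{n_j}\ge\frac{c_0n_j2^{-j/2}}4\ge\frac{c_02^{j/2}}4\,v_{n_j},$$

which proves the claim. ∎
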